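\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teA}{Theorem} \renewcommand{\theteA}{\Alph{teA}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Balder--Besov Existence Theorem\\
for Infinite-Horizon Optimal Control Problems:\\
Uniform Integrability modulo a Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\leftskip=10mm\rightskip=\leftskip\noindent
Besov's version (2018) of Balder's existence theorem is extended to a class
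of problems in which nearly optimal trajectories may converge to
discontinuous functions. The convexity assumption and the Dmitruk--Kuz'kina
condition at infinity are retained. On finite intervals, the velocities must
be bounded in~$L_1$, but they need to be uniformly integrable only modulo a
convex cone that obeys a pointwise comparison condition. This condition is
automatic for the zero cone, and the linear growth bound in it cannot be
replaced by any higher power. In addition, property~(Q) is replaced by
closedness of the graph, and uniform integrability of the positive part of
the utility is required only outside small sets over which the signed
integrals have small upper bounds. For closed null sets of exceptional
instants, this yields an exact criterion in terms of Hausdorff measure.

\medskip MSC2020: 49J15, 49J45, 91B62

}\vskip 8mm

Balder's existence theorem~\cite{Ba} for infinite-horizon optimal control
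problems rests on two uniform integrability assumptions, one on the
velocities and the other on the positive part of the utility.
Besov~\cite{Be} carried the theorem over to functionals given by improper
integrals. He controlled the behavior at infinity by the condition of
Dmitruk and Kuz'kina~\cite{DK} and kept both uniform integrability
assumptions on finite intervals. Other existence theorems for an infinite
horizon can be found in~\cite{Bo,Ly}.

The assumption on the velocities fails in some of the most familiar economic
models. If $\dot x=F(x)-u$, the consumption~$u$ is unbounded and the utility
grows sublinearly in~$u$, then a small part of the stock can be consumed
arbitrarily fast at a small loss. A limit of nearly optimal trajectories may
therefore have jumps. Such problems have been handled by separate methods.
Aumann and Perles~\cite{AP} treated the allocation of fixed stocks with a
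monotone utility that does not depend on the state. Bartaloni~\cite{Bar}
proved existence in a one-sector model with an increasing nonconcave
production function by postponing the peaks of consumption and comparing
solutions of a scalar equation. Aseev~\cite{As15,As16} obtained existence
theorems for nonlinear problems with unbounded controls by applying the
maximum principle to finite-horizon approximations. For problems with slow
growth on a finite interval, see~\cite{Cl}.

Here we weaken the assumption on the velocities within the general framework
of~\cite{Ba,Be}, where the data are only measurable in time, need not be
differentiable, and may include state constraints. We let the limit of a
maximizing sequence jump in the directions of a cone. Under a pointwise
comparison condition, we then construct another trajectory, which is
absolutely continuous and at least as good. The resulting Theorem~\ref{t1}
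contains the main theorem of~\cite{Be} and also relaxes two of its other
local hypotheses. It applies to some multidimensional systems without any
monotonicity (Example~\ref{ex1}). Theorem~\ref{t2} and Example~\ref{ex2}
show in what sense the new hypotheses are sharp.

Several ingredients are known. The splitting of a limit into an absolutely
continuous part and a part that is monotone with respect to a cone goes back
to Olech~\cite{Ol}, who used it for vector-valued costs. That closedness of
the graph can serve in place of property~(Q) is known from the theory of
lower semicontinuity (see~\cite{Io}). Our comparison condition extends the
classical Kamke--M\"uller condition, and the projection argument in
Lemma~\ref{l2} is adapted from the theory of weak invariance~\cite{CLSW}.
The main new step is the removal of jumps in that lemma.

\medskip

We study the problem
\begin{gather}
  J(x,u):=\lim_{T\to\infty}\int_0^T f_0(t,x(t),u(t))\,dt\to\max,\label{p1}\\
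  \dot x(t)=f(t,x(t),u(t))\quad\text{a.e. on }\R_+:=[0,\infty),
  \qquad x(0)\in A_0,\label{p2}\\
  x(t)\in A(t),\quad u(t)\in U(t,x(t))\quad\text{a.e. on }\R_+.\label{p3}
\end{gather}
A pair $(x,u)$ is \emph{admissible} if $x\colon\R_+\to\R^n$ is locally
absolutely continuous, $u\colon\R_+\to\R^m$ is Lebesgue measurable, and
\eqref{p2}, \eqref{p3} hold. Let $\Om$ be the set of such pairs. We write
$f_0[x,u]$ for the function $t\mapsto f_0(t,x(t),u(t))$ and put
$a^\pm:=\max\{\pm a,0\}$. \emph{Product measurability} refers to the product
of the Lebesgue $\sigma$-algebra in~$t$ and the Borel $\sigma$-algebra in
the other variables. The first three assumptions are as follows:
\begin{enumerate}
\item[(i)] the set $A_0\subset\R^n$ is closed; the graph $\cA$ of
$A\colon\R_+\rightrightarrows\R^n$, the graph $\cU$ of
$U\colon\cA\rightrightarrows\R^m$, and the functions $f\colon\cU\to\R^n$ and
$f_0\colon\cU\to\R\cup\{-\infty\}$ are product measurable;
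\item[(ii)] the function $f_0^+[x,u]$ is locally integrable for each
$(x,u)\in\Om$;
\item[(iii)] $\omega(T):=\sup_{T'\ge T}\sup_{(x,u)\in\Om}
\int_T^{T'}f_0[x,u]\,dt\to0$ as $T\to\infty$.
\end{enumerate}
Assumption~(iii) is the Dmitruk--Kuz'kina condition. As observed
in~\cite{DK,Be}, it makes $J$ well defined with values in
$[-\infty,\infty)$. Indeed, for large~$T$ the upper limit in~\eqref{p1} is
at most $\int_0^Tf_0[x,u]\,dt+\omega(T)$, and hence it does not exceed the
lower limit. In particular,
\begin{equation}\label{tail}
  J(x,u)\le\int_0^Tf_0[x,u]\,dt+\omega(T)\qquad\text{if }\ \omega(T)<\infty.
\end{equation}

Fix $\alpha\in\R$ and let $\Om_\alpha:=\{(x,u)\in\Om\mid J(x,u)\ge\alpha\}$.
Put
$$
  Q(t,\chi):=\{(z^0,z)\in\R\times\R^n\mid z^0\le f_0(t,\chi,\upsilon),\
  z=f(t,\chi,\upsilon)\ \text{for some }\upsilon\in U(t,\chi)\}
$$
for $\chi\in A(t)$, and $Q(t,\chi):=\varnothing$ otherwise. We also assume
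that
\begin{enumerate}
\item[(iv)] the set $\{x(0)\mid(x,u)\in\Om_\alpha\}$ is nonempty and bounded;
\item[(v)] all the sets $Q(t,\chi)$ are convex.
\end{enumerate}
The hypotheses of~\cite{Be} that we are going to relax are these:
\begin{enumerate}
\item[(vi)] for each $t$, the set $A(t)$ and the section $\cU(t)$ are
closed, $f(t,\cdot,\cdot)$ is continuous, $f_0(t,\cdot,\cdot)$ is upper
semicontinuous, and property~(Q) holds, that is,
$Q(t,\chi)=\bigcap_{\delta>0}\mathrm{cl}\bigcup_{|\chi'-\chi|<\delta}Q(t,\chi')$
for all $\chi\in A(t)$;
\item[(vii)] the functions $\dot x$, $(x,u)\in\Om_\alpha$, are uniformly
integrable on each interval $[0,T]$;
\item[(viii)] the functions $f_0^+[x,u]$, $(x,u)\in\Om$, are uniformly
integrable on each interval $[0,T]$.
\end{enumerate}

\begin{teA}[{\cite[Theorem~1]{Be}}]\label{tA}
Under conditions \textup{(i)--(viii)} with $A_0=\R^n$, problem
\eqref{p1}--\eqref{p3} has an optimal admissible pair.\footnote{Our
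numbering differs from that in~\cite{Be}, where (iii), (vii) and (viii)
appear as (xii), (viii) and (xi$'$), respectively.}
\end{teA}

To state the replacement for~(vii), consider a lower semicontinuous, convex,
positively homogeneous function $N\colon\R^n\to[0,\infty]$ with $N(0)=0$.
Its zero set $K:=\{\xi\mid N(\xi)=0\}$ is a closed convex cone. For
$N(\xi)<\infty$, let
$$
  N'(\xi;d):=\inf_{s>0}\frac{N(\xi+sd)-N(\xi)}{s}\in[-\infty,\infty]
$$
be the directional derivative. The \emph{indicator} of a closed convex cone,
equal to $0$ on the cone and to $\infty$ outside it, is an example of such a
function.

\begin{dfn}
We call $N$ a \emph{comparison gauge} if there is a locally absolutely
continuous function $w\colon\R_+\to(0,\infty)$ with the following property.
For every $r>0$ there are a nonnegative $\ell\in L_1[0,r]$ and a continuous
nondecreasing $\gamma\colon\R_+\to\R_+$ such that, for a.e.\ $t\in[0,r]$,
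whenever $|\chi|\le r$, $(z^0,z)\in Q(t,\chi)$ and $N(\xi)<\infty$, some
vector $(d^0,d)\in\R\times\R^n$ satisfies
\begin{gather}
  (z^0+d^0,\,z+d)\in Q(t,\chi+\xi),\label{c1}\\
  d^0\ge\dot w(t)N(\xi)+w(t)N'(\xi;d),\label{c2}\\
  |d^0|+|d|\le\gamma(|\xi|)\,(\ell(t)+|z|),\qquad
  \langle\xi,d\rangle\le\gamma(0)(1+|\xi|^2)(\ell(t)+|z|).\label{c3}
\end{gather}
\end{dfn}

One may think of $w(t)N(\xi)$ as a reserve of utility that compensates for
being at $\chi+\xi$ rather than at~$\chi$. No reserve is needed when
$\xi\in K$. Conditions \eqref{c1} and~\eqref{c2} say that any action
at~$\chi$ can be answered by an action at $\chi+\xi$ whose extra utility
covers the change in the reserve. Condition~\eqref{c3} restricts the size of
the answer.

Our substitutes for (vi)--(viii) are the following:
\begin{enumerate}
\item[(vi$'$)] for a.e.\ $t$, the graph of $Q(t,\cdot)$ is closed in
$\R^n\times\R^{1+n}$;
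\item[(vii$'$)] there is a comparison gauge with zero set $K$ such that, on
each interval $[0,T]$, the functions $\dot x$, $(x,u)\in\Om_\alpha$, are
bounded in $L_1$ and the functions $\dist(\dot x(\cdot),-K)$ are uniformly
integrable;
\item[(viii$'$)] for all $T,\eps>0$ there is a measurable set $E\subset[0,T]$
with $\meas E<\eps$ such that the functions $f_0^+[x,u]$,
$(x,u)\in\Om_\alpha$, are uniformly integrable on $[0,T]\setminus E$, and
$\int_Ef_0[x,u]\,dt\le\eps$ for all $(x,u)\in\Om_\alpha$.
\end{enumerate}

\begin{prp}\label{a1}
Conditions \textup{(vi), (vii)} and \textup{(viii)} imply
\textup{(vi$'$), (vii$'$)} and \textup{(viii$'$)}, respectively.
\end{prp}

\begin{proof}
Let $q_k\in Q(t,\chi_k)$ and $(\chi_k,q_k)\to(\chi,q)$. Under~(vi) we have
$\chi\in A(t)$, and property~(Q) gives $q\in Q(t,\chi)$. Next, the indicator
of $K=\{0\}$ is a comparison gauge in every problem: take $w=1$ and
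$(d^0,d)=0$. For this gauge, (vii$'$) is the same as~(vii). Finally, (viii)
gives (viii$'$) with $E=\varnothing$.
\end{proof}

The simplest nonzero cone arises for cooperative systems. For them the
uniform integrability in~(vii$'$) concerns only the positive
parts~$\dot x_i^+$.

\begin{prp}\label{a2}
Suppose that for all $(t,\chi,\upsilon)\in\cU$ and $\xi\in\R^n_+$ we have
$(t,\chi+\xi,\upsilon)\in\cU$ and
$f_0(t,\chi+\xi,\upsilon)\ge f_0(t,\chi,\upsilon)$, and that the vector
$d:=f(t,\chi+\xi,\upsilon)-f(t,\chi,\upsilon)$ satisfies $d_i\ge0$ whenever
$\xi_i=0$. Suppose also that for every $r>0$ there are $c>0$ and a
nonnegative $\ell\in L_1[0,r]$ such that
$|d|\le c(1+|\xi|)(\ell(t)+|f(t,\chi,\upsilon)|)$ for $t\le r$,
$|\chi|\le r$. Then the indicator of\/ $\R^n_+$ is a comparison gauge.
\end{prp}

\begin{proof}
Use this $d$, with $\upsilon$ a control that generates $(z^0,z)$, and take
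$d^0=0$, $w=1$, $\gamma(s)=2c(1+s)$. Since $\xi+sd\in\R^n_+$ for small
$s>0$, we have $N'(\xi;d)=0$, and \eqref{c1}--\eqref{c3} follow.
\end{proof}

Here is the main result of the paper. By Proposition~\ref{a1}, it contains
Theorem~\ref{tA}.

\begin{teo}\label{t1}
Under conditions \textup{(i)--(v)} and \textup{(vi$'$)--(viii$'$)}, the
supremum of $J$ over $\Om$ is finite and is attained at an admissible pair.
\end{teo}

We use two standard tools. The first is the measurable selection theorem
\cite[Theorem~III.22]{CV}: a product measurable subset of $\R_+\times\R^s$
admits a Lebesgue measurable selection on the set of those $t$ for which its
section is nonempty. The second is the biting lemma.

\begin{teA}[see \cite{BM}]\label{tB}
Let $\meas B<\infty$. Every bounded sequence in $L_1(B;\R^s)$ has a
subsequence $\{q_k\}$ that converges to some $q\in L_1(B;\R^s)$ in the
following \textup(biting\textup) sense\textup: for every $\eps>0$ there is a
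set $Z\subset B$ with $\meas Z<\eps$ such that $q_k\to q$ weakly in
$L_1(B\setminus Z;\R^s)$.
\end{teA}

The next lemma is due to Artstein~\cite{Ar}. We include a short proof.

\begin{lem}\label{l1}
Let $\meas B<\infty$ and $q_k\to q$ weakly in $L_1(B;\R^s)$. Suppose that,
for a.e.\ $t$, a closed convex set $D(t)\subset\R^s$ contains all cluster
points of $\{q_k(t)\}$. Then $q(t)\in D(t)$ a.e.
\end{lem}

\begin{proof}
By the Dunford--Pettis and de la Vall\'ee Poussin theorems, there is a
nondecreasing $\Phi\ge0$ with $\Phi(\tau)/\tau\to\infty$ as $\tau\to\infty$
and $\sup_k\int_B\Phi(|q_k|)\,dt<\infty$. By Mazur's theorem, some finite
convex combinations $\sum_{k\ge i}\lambda_{ik}q_k$ converge to $q$ a.e.\ as
$i\to\infty$. By Fatou's lemma,
$$
  M(t):=\varliminf_{i\to\infty}\sum_{k\ge i}\lambda_{ik}\Phi(|q_k(t)|)<\infty
  \quad\text{a.e.}
$$
Fix $t$ outside the exceptional sets. Then $\{q_k(t)\}$ has a bounded
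subsequence, so $D(t)\ne\varnothing$. Given $\eps>0$, for all large~$k$ we
have
$$
  \dist(q_k(t),D(t))\le\eps\bigl(1+\Phi(|q_k(t)|)\bigr).
$$
For the terms outside a sufficiently large ball this follows from the growth
of~$\Phi$, and for the other terms from the assumption on cluster points.
Since the distance to $D(t)$ is convex,
$\dist(q(t),D(t))\le\eps(1+M(t))$. Now let $\eps\to0$.
\end{proof}

The second lemma replaces a process that has a singular part by an
admissible pair.

\begin{lem}\label{l2}
Let \textup{(i), (v)} and \textup{(vi$'$)} hold, and let $N$ be a comparison
gauge with zero set~$K$. Let
$$
  \bar x(t)=\bar x(0)+\int_0^t\bar z(s)\,ds-\kappa(t),\qquad \bar x(0)\in A_0,
$$
where $\bar z$ is locally integrable, $\kappa$ has locally bounded
variation, and $\kappa(t)-\kappa(s)\in K$ for $s<t$. Let $g$ be a measurable
real function such that $(g(t),\bar z(t))\in Q(t,\bar x(t))$ a.e. Then there
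are a pair $(x,u)\in\Om$ and a locally integrable function $\delta$ such
that
\begin{equation}\label{rep}
  f_0[x,u]\ge g+\delta\quad\text{a.e.},\qquad
  \int_0^T\delta(t)\,dt\ge0\quad\text{for all }T\ge0.
\end{equation}
\end{lem}

\begin{proof}
The set $\Gamma:=\{(\eta,\xi)\in\R\times\R^n\mid\eta\ge N(\xi)\}$ is a closed
convex cone containing $\{0\}\times K$. Put $\hat\kappa:=(0,\kappa)$ and
note that $\hat\kappa(0)=0$. We will construct a locally absolutely
continuous $\psi\colon\R_+\to\R^{1+n}$ with $\psi(0)=0$ such that
$\zeta=(\eta,\xi):=\psi+\hat\kappa$ takes values in~$\Gamma$ and, a.e.,
\begin{equation}\label{goal}
  \dot\psi=\Bigl(\frac{d^0-\dot w\eta}{w},\,d\Bigr),\qquad\text{where}\quad
  (g+d^0,\,\bar z+d)\in Q(t,\bar x+\xi).
\end{equation}
This will prove the lemma. Indeed, the function
$x:=\bar x+\xi=\bar x(0)+\int_0^t(\bar z+d)\,ds$ is then locally absolutely
continuous. The function $\delta:=d^0=\frac{d}{dt}(w\eta)$ is locally
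integrable, and $\int_0^T\delta\,dt=w(T)\eta(T)\ge0$. As
$(g+\delta,\dot x)\in Q(t,x)$ a.e., the selection theorem provides a
control~$u$ for which $(x,u)\in\Om$ and \eqref{rep} holds.

It suffices to continue $\psi$ over an interval $\Delta=[a,a+1]$, given that
$\zeta(a)\in\Gamma$. Choose $r\ge a+1$ with $|\bar x|\le r$ on~$\Delta$, take
the corresponding $\ell$ and $\gamma$, and put $\beta:=\ell+|\bar z|$.

\emph{Step 1: an auxiliary set-valued map.} Let $P$ be the Euclidean
projection onto~$\Gamma$. For $y\in\R^{1+n}$ with $Py=(\eta,\xi)$, let
$G(t,y)$ consist of all vectors
$$
  e=\Bigl(\frac{d^0-\dot w(t)\eta}{w(t)},\,d\Bigr)\qquad\text{with}\quad
  \langle y-Py,e\rangle\le0
$$
such that $(d^0,d)$ satisfies \eqref{c1} and \eqref{c3} for $\chi=\bar x(t)$
and $(z^0,z)=(g(t),\bar z(t))$. By (v), (vi$'$) and~\eqref{c3}, for a.e.\
$t$ the map $G(t,\cdot)$ has convex values and a closed graph. On each
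bounded set of points~$y$ it is bounded by an integrable function of~$t$.

Let us show that its values are nonempty. The vector
$\nu=(\nu^0,\nu^1):=y-Py$ satisfies $\langle\nu,y'-Py\rangle\le0$ for all
$y'\in\Gamma$. The choices $y'=(\eta+1,\xi)$ and $y'=(N(\xi),\xi)$ give
$\nu^0\le0$ and $\nu^0\eta=\nu^0N(\xi)$. Take $(d^0,d)$ satisfying
\eqref{c1}--\eqref{c3} and put $b:=(d^0-\dot wN(\xi))/w$. By~\eqref{c2}, for
every $b'>b$ there is an $s>0$ with $N(\xi+sd)\le\eta+sb'$, that is,
$Py+s(b',d)\in\Gamma$. Hence $\langle\nu,(b',d)\rangle\le0$. Letting
$b'\downarrow b$, we obtain
$\langle\nu,e\rangle=\langle\nu,(b,d)\rangle\le0$, so $e\in G(t,y)$.

\emph{Step 2: a truncated inclusion.} Let $\sigma\colon\R^{1+n}\to[0,1]$ be
a continuous function with compact support that equals~$1$ for $|y|\le R$,
where $R$ will be chosen below. We solve the inclusion
\begin{equation}\label{incl}
  \dot\psi(t)\in\sigma(\zeta(t))\,G(t,\zeta(t)),\qquad
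  \zeta=\psi+\hat\kappa,\quad t\in\Delta,
\end{equation}
with the given value $\psi(a)$. For every measurable $y(\cdot)$, the map
$t\mapsto G(t,y(t))$ has a measurable selection. To see this, write
$Py(t)=(\eta(t),\xi(t))$ and express \eqref{c1} as
$$
  (t,\bar x+\xi,\upsilon)\in\cU,\qquad d=f(t,\bar x+\xi,\upsilon)-\bar z,
  \qquad g+d^0\le f_0(t,\bar x+\xi,\upsilon).
$$
The conditions defining $G$ then describe a product measurable set of
triples $(t,\upsilon,d^0)$, to which the selection theorem applies.

Divide $\Delta$ into $k$ equal parts, and let $\tau_k(t)$ be the left
endpoint of the part containing~$t$. Proceeding from left to right, we find
an absolutely continuous $\psi_k$ such that $\psi_k(a)=\psi(a)$ and
$\dot\psi_k(t)\in\sigma(y_k(t))G(t,y_k(t))$ a.e., where
$y_k(t):=\psi_k(\tau_k(t))+\hat\kappa(t)$. The derivatives have a common
integrable bound. Hence, along a subsequence, $\psi_k$ converges uniformly
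to an absolutely continuous function~$\psi$, and $\dot\psi_k\to\dot\psi$
weakly in~$L_1$. Since $y_k(t)\to\zeta(t)$, Lemma~\ref{l1}
yields~\eqref{incl}.

\emph{Step 3: invariance and removal of the truncation.} Suppose that
$\Psi\in C^1(\R^{1+n})$ and $c\ge0$ satisfy
$\Psi(y+(0,p))-\Psi(y)\le c|p|$ for all $y$ and all $p\in K$. Then
\begin{equation}\label{chain}
  \Psi(\zeta(t))\le\Psi(\zeta(a))+c\Var_\Delta\kappa
  +\int_a^t\langle\nabla\Psi(\zeta(s)),\dot\psi(s)\rangle\,ds,
  \qquad t\in\Delta.
\end{equation}
Indeed, for a partition $\{t_i\}$ of $[a,t]$, changing first $\kappa$ and
then $\psi$ gives
$$
  \Psi(\zeta(t_{i+1}))-\Psi(\zeta(t_i))\le c|\kappa(t_{i+1})-\kappa(t_i)|
  +\int_{t_i}^{t_{i+1}}
  \langle\nabla\Psi(\psi(s)+\hat\kappa(t_{i+1})),\dot\psi(s)\rangle\,ds.
$$
Sum over $i$ and let the mesh tend to zero. Since $\kappa$ is bounded and is
continuous outside a countable set, dominated convergence
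gives~\eqref{chain}.

First take $\Psi(y)=\frac12\dist^2(y,\Gamma)$. Here $c=0$ and
$\nabla\Psi(y)=y-Py$, so the integrand in~\eqref{chain} is nonpositive by
the definition of~$G$. Thus $\zeta(t)\in\Gamma$ and $P\zeta(t)=\zeta(t)$
on~$\Delta$.

Next take $\Psi(\eta,\xi)=(1+|\xi|^2)^{1/2}$ and $c=1$. By the second
inequality in~\eqref{c3}, the integrand is at most
$\gamma(0)\beta\Psi(\zeta)$. Gronwall's lemma gives $|\xi|\le R_1$
on~$\Delta$, with $R_1$ independent of~$\sigma$. The first inequality
in~\eqref{c3} now implies
$|\dot\eta|\le(\gamma(R_1)\beta+|\dot w||\eta|)/w$. Hence $|\eta|\le R_2$,
with $R_2$ also independent of~$\sigma$. For $R=R_1+R_2$ we have
$\sigma(\zeta(t))\equiv1$, and \eqref{incl} implies~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Choose $(x_k,u_k)\in\Om_\alpha$ with $J(x_k,u_k)\to J_*:=\sup_\Om J$, and put
$g_k:=f_0[x_k,u_k]$. Below, $j$ runs over all sufficiently large integers,
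so that $\omega(j)<\infty$. For $i\in\N$, let $B_{ij}:=[0,j]\setminus E$,
where $E$ is the set from~(viii$'$) for $T=j$ and $\eps=2^{-i}$.
By~\eqref{tail},
\begin{equation}\label{est}
  \alpha\le J(x_k,u_k)\le\int_{B_{ij}}g_k\,dt+2^{-i}+\omega(j).
\end{equation}
The functions $g_k^+$ are uniformly integrable on~$B_{ij}$, so \eqref{est}
shows that $\{g_k\}$ is bounded in $L_1(B_{ij})$.

By (iv), (vii$'$), Helly's theorem, Theorem~\ref{tB} and a diagonal
argument, we may assume that $x_k$ converges at every point to a function
$\bar x$ of locally bounded variation, that $\dot x_k$ converges in the
biting sense on every $[0,j]$, and that $g_k$ does so on every~$B_{ij}$.
Biting limits agree on overlaps, and the sets $B_{ij}$ cover almost all
of~$\R_+$. We thus obtain a locally integrable limit $\bar z$ of $\dot x_k$
and a measurable limit $g$ of $g_k$, integrable on each~$B_{ij}$. Also,
$\bar x(0)\in A_0$.

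By~(vi$'$), for a.e.\ $t$ all cluster points of $(g_k(t),\dot x_k(t))$ lie in
the closed convex set $Q(t,\bar x(t))$. Applying Lemma~\ref{l1} on the sets
where both sequences converge weakly, we get
$(g(t),\bar z(t))\in Q(t,\bar x(t))$ a.e.

Put $\kappa(t):=\bar x(0)+\int_0^t\bar z\,ds-\bar x(t)$. Let $s<t\le j$, and
let $Z\subset[0,j]$ be a set outside which $\dot x_k\to\bar z$ weakly. Then
$$
  \kappa(t)-\kappa(s)=\lim_{k\to\infty}\int_s^t(\bar z-\dot x_k)\,d\tau
  =\lim_{k\to\infty}\int_{Z\cap[s,t]}(\bar z-\dot x_k)\,d\tau.
$$
The distance to a convex cone is a sublinear function. Therefore,
$$
  \dist(\kappa(t)-\kappa(s),K)\le\int_Z|\bar z|\,d\tau
  +\sup_k\int_Z\dist(\dot x_k,-K)\,d\tau.
$$
By~(vii$'$), the right-hand side tends to zero with $\meas Z$, so
$\kappa(t)-\kappa(s)\in K$. Lemma~\ref{l2} now provides a pair
$(x_*,u_*)\in\Om$ and a function $\delta$ satisfying~\eqref{rep}. In view
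of~(ii), it follows in particular that $g^+$ is locally integrable.

It remains to estimate $J(x_*,u_*)$. If $Z\subset B_{ij}$ and $g_k\to g$
weakly on $B_{ij}\setminus Z$, then
$$
  \varlimsup_{k\to\infty}\int_{B_{ij}}g_k\,dt
  \le\int_{B_{ij}\setminus Z}g\,dt+\sup_k\int_Zg_k^+\,dt.
$$
Letting $\meas Z\to0$ and using~\eqref{est}, we obtain
$J_*\le\int_{B_{ij}}g\,dt+2^{-i}+\omega(j)<\infty$. By the Borel--Cantelli
lemma, almost every point of $[0,j]$ belongs to $B_{ij}$ for all large~$i$.
Since $g^+\in L_1[0,j]$, Fatou's lemma and~\eqref{rep} give
$$
  J_*\le\int_0^jg\,dt+\omega(j)\le\int_0^jf_0[x_*,u_*]\,dt+\omega(j).
$$
As $j\to\infty$, this becomes $J_*\le J(x_*,u_*)$.
\end{proof}

Condition~(iii) involves only signed integrals over intervals. It is natural
to ask whether bounds of this kind can replace~(viii) near finite instants
as well. Let $S\subset\R_+$ be a closed set of Lebesgue measure zero, and let
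$\varphi\colon\R_+\to\R_+$ be continuous and strictly increasing with
$\varphi(0)=0$. Consider the condition
\begin{enumerate}
\item[(ix)] the functions $f_0^+[x,u]$, $(x,u)\in\Om$, are uniformly
integrable on every compact subset of $\R_+\setminus S$, and
$\int_If_0[x,u]\,dt\le\varphi(|I|)$ for all $(x,u)\in\Om$ and all bounded
intervals $I\subset\R_+$.
\end{enumerate}
Here $|I|$ is the length of~$I$. Let $\cH^\varphi$ denote the Hausdorff
measure generated by~$\varphi$.

\begin{teo}\label{t2}
For $S$ and $\varphi$ as above, all problems satisfying
\textup{(i)--(v), (vi$'$), (vii$'$)} and \textup{(ix)} have optimal pairs if
and only if $\cH^\varphi(S)=0$.
\end{teo}

\begin{proof}
Let $\cH^\varphi(S)=0$ and $T,\eps>0$. Cover the compact set $S\cap[0,T]$ by
finitely many relatively open subintervals $I_i$ of $[0,T]$ that meet it and
satisfy $\sum\varphi(|I_i|)\le\eps$. The intervals can be taken arbitrarily
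short. As $S$ is a closed null set, we may therefore assume that their
union~$E$ has measure less than~$\eps$. After discarding redundant intervals
and shortening the others, we represent $E$ as a disjoint union of intervals
without increasing the sum. Hence (ix) implies~(viii$'$), and
Theorem~\ref{t1} applies.

Let $\cH^\varphi(S)>0$. By Frostman's lemma \cite[Section~II]{Ca}, there is a
finite nonzero positive measure $\mu$ with compact support in~$S$ such that
$\mu(I)\le\varphi(|I|)$ for every interval~$I$. In particular, $\mu$ has no
atoms. Take $n=m=1$, $A_0=\R$, $A(t)=[0,1]$, $U=\{0\}$, $f=0$, and
$$
  f_0(t,\chi,0):=\frac{1-\chi}{\chi}\,\mu([t-\chi,t])
  \quad\text{for }\chi>0,\ t\notin S,
$$
with $f_0:=0$ otherwise. This function is Borel measurable, is continuous
in~$\chi$, and vanishes for large~$t$. For $t\notin S$ it is at most
$\mu(\R)/\dist(t,S)$. For $\chi>0$, Fubini's theorem gives
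$$
  \int_If_0(t,\chi,0)\,dt=\frac{1-\chi}{\chi}\int_0^\chi\mu(I-s)\,ds
  \le\varphi(|I|).
$$
Thus (i)--(vii) and (ix) hold with $\alpha=0$. The trajectories are the
constants $\chi\in[0,1]$. We have $J=(1-\chi)\mu(\R)$ for $\chi>0$ and $J=0$
for $\chi=0$, so the supremum is not attained.
\end{proof}

\begin{rem}
Condition~(ix) does not imply~(viii) even for $S=\{0\}$. For the system just
used, take $f_0=(\chi-t)^+\chi^{-2}\sin(t/\chi^2)$ for $\chi>0$ and $f_0=0$
for $\chi=0$. Then $\int_0^\chi f_0^+\,dt\to1/(2\pi)$ as $\chi\to0$. On the
other hand, $|f_0|\le1/t$, and the second mean value theorem gives
$\int_If_0\,dt\le\min\{|I|/\chi,\,2\chi\}\le\sqrt{2|I|}$.
\end{rem}

We turn to condition~(vii$'$). In the first example Theorem~\ref{t1} applies
although (vii) fails and the system need not be cooperative.

\begin{exa}\label{ex1}
Let $x_i$ be the logarithms of the stocks of $n$ interacting renewable
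resources, and let $u_i$ be the harvesting efforts. Consider the problem
\begin{gather*}
  \int_0^\infty e^{-\rho t}\sum_{i=1}^n\bigl(x_i(t)+\ln u_i(t)\bigr)\,dt\to\max,\\
  \dot x=F(t,x)-u,\qquad u(t)\in\R^n_+,\qquad x(0)=x^0,
\end{gather*}
where $\ln0=-\infty$. Assume that $F$ is bounded, measurable in~$t$, and
Lipschitz in~$x$ with a constant $L<\rho$ for the norm
$\|\xi\|_1=\sum|\xi_i|$. The signs of the interactions are arbitrary. We
show that an optimal pair exists.

Conditions (i), (ii), (v) and (vi$'$) are immediate. Put
$p(\tau):=(1-e^{-\rho\tau})/\rho$; below, $C$ denotes constants that depend
only on the data. We have $x_i(t)\le C(1+t)-\int_T^tu_i\,ds$ for $t\ge T$.
Also, $\ln u_i-pu_i/2\le|\ln(p/2)|$, and the function $|\ln(p/2)|$ is
integrable on $(0,1)$ and bounded on $[1,\infty)$. Fubini's theorem
therefore gives
$$
  \int_T^{T'}f_0[x,u]\,dt\le C(1+T)e^{-\rho T}
  -\frac12\int_T^{T'}e^{-\rho s}p(T'-s)\|u(s)\|_1\,ds.
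$$
This proves~(iii). The control $u=(1,\dots,1)$ gives a finite value of~$J$,
so (iv) holds for some~$\alpha$. Taking $T=0$ and $T'\to\infty$, we see that
$\int_0^\infty e^{-\rho s}\|u\|_1\,ds$ is bounded on~$\Om_\alpha$. Hence the
velocities are bounded in $L_1$ on finite intervals. Since the logarithm is
sublinear, (viii$'$) holds with $E=\varnothing$. Moreover,
$\dist(\dot x,-\R^n_+)\le|F|$.

It remains to find a comparison gauge with $K=\R^n_+$. Put
$$
  N(\xi):=\sum_i\xi_i^-,\qquad w(t):=Me^{-\rho t},\qquad M:=\frac1{\rho-L}.
$$
If $(z^0,z)$ is generated by a control $\upsilon$ at~$\chi$, use the control
$\upsilon_i':=\upsilon_i\exp(ML\xi_i^+)$ at $\chi+\xi$. Then \eqref{c1} holds
with
$$
  d^0=e^{-\rho t}\sum_i(\xi_i+ML\xi_i^+),\qquad
  d=F(t,\chi+\xi)-F(t,\chi)-(\upsilon'-\upsilon).
$$
As $\upsilon_i'=\upsilon_i$ for $\xi_i\le0$, we have
$N'(\xi;d)\le\sum_{i:\,\xi_i\le0}|d_i|\le L\|\xi\|_1$. Consequently,
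$$
  \dot wN(\xi)+wN'(\xi;d)\le e^{-\rho t}\Bigl(-N(\xi)+ML\sum_i\xi_i^+\Bigr)
  \le d^0,
$$
which is~\eqref{c2}. Finally, \eqref{c3} holds with $\ell=1$, because $F$ is
bounded, $|\upsilon|\le C+|z|$, and
$\langle\xi,\upsilon'-\upsilon\rangle\ge0$. By Theorem~\ref{t1}, there is an
optimal pair $(x_*,u_*)$.

Condition~(vii) fails for every $\alpha<J(x_*,u_*)$. Indeed, add $\eps/\tau$
to the first component of $u_*$ on $[0,\tau]$. By Gronwall's lemma, the
trajectory changes by at most $\eps e^{Lt}$ in the norm $\|\cdot\|_1$, so
$J$ decreases by at most~$M\eps$. For a fixed small $\eps$, all these pairs
lie in~$\Om_\alpha$, but their velocities are not uniformly integrable as
$\tau\to0$.
\end{exa}

In the second example, the growth bound in~\eqref{c3} detects the exact
borderline of solvability in a scale of utility functions.

\begin{exa}\label{ex2}
For $\theta>0$, the function $V(u):=\ln^\theta(e^\theta+u)$ is positive,
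increasing, concave, unbounded and sublinear on~$\R_+$. Consider the problem
\begin{gather*}
  \int_0^\infty e^{-t}\bigl(V(u(t))+h(x(t))\bigr)\,dt\to\max,\\
  \dot x=F(t)-u,\qquad x(t)\ge0,\quad u(t)\ge0,\qquad x(0)=1,
\end{gather*}
where $F\in L_1(\R_+)$ is nonnegative and $h$ is bounded and upper
semicontinuous. We claim that \emph{this problem has an optimal pair for all
such $F$ and $h$ if and only if $\theta\ge1$}.

Every admissible control satisfies $\int_0^\infty u\,dt\le1+\|F\|_{L_1}$, and
$\dot x^+\le F$. Hence, for every $\theta$ and a suitable~$\alpha$,
conditions (i)--(v), (vi$'$) and (viii) hold, and so do the requirements on
the velocities in~(vii$'$) for $K=\R_+$. Let $N$ be the indicator of~$\R_+$,
$w=1$, and $M:=\sup h-\inf h$. For $\xi=0$ take $(d^0,d)=0$. For $\xi>0$,
answer a control $\upsilon$ by the control $\upsilon'$ with
$V(\upsilon')=V(\upsilon)+M$, and take $d^0=0$, $d=\upsilon-\upsilon'\le0$.
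Then \eqref{c1}, \eqref{c2} and the second inequality in~\eqref{c3} hold.
With $\lambda:=\ln(e^\theta+\upsilon)$, we have
$\ln(e^\theta+\upsilon')=(\lambda^\theta+M)^{1/\theta}$. For $\theta\ge1$
this is at most $\lambda+M^{1/\theta}$, so
$$
  |d|\le C(1+\upsilon)\le C(1+F(t)+|z|),
$$
and Theorem~\ref{t1} applies. For $\theta<1$ it is at most
$(1+\eps)\lambda+C_\eps$ for every $\eps>0$, which gives only
\begin{equation}\label{weak}
  |d|\le C'_\eps\,(1+F(t)+|z|)^{1+\eps}.
\end{equation}

Now let $\theta<1$ and $F(t):=t^{-1}(1+|\ln t|)^{-2}$, so that
$\|F\|_{L_1}=2$. The positive continuous function $V(3/t)-V(F(t))$ tends to
zero as $t\to\infty$ and is $O(\ln^{\theta-1}(1/t)\ln\ln(1/t))$ as $t\to0$.
It is therefore less than some constant~$M$. Put $h(0):=0$ and $h(\chi):=-M$
for $\chi>0$; this is a fixed charge for holding a stock.

Let $(x,u)$ be any admissible pair, and let $\tau\in(0,\infty]$ be the first
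zero of~$x$ (with $\tau=\infty$ if there is none). Since
$\int_0^tu\,ds\le3$, Jensen's inequality gives, for all $t>0$,
$$
  \int_0^tV(u)\,ds\le tV(3/t)\le\int_0^tV(3/s)\,ds<\int_0^t(V(F)+M)\,ds.
$$
Writing $q:=V(F)-V(u)+M$, we obtain
$$
  b:=\int_0^\tau e^{-s}q(s)\,ds
  =\int_0^\infty e^{-t}\int_0^{\min\{t,\tau\}}q(s)\,ds\,dt>0.
$$
For $0<\tau_0<\tau$, use the control $F+1/\tau_0$ on $[0,\tau_0]$, the
control $F$ on $(\tau_0,\tau)$, and the original control after~$\tau$. The
new pair is admissible, its trajectory vanishes on $[\tau_0,\tau)$, and its
value is at least $J(x,u)+b-M\tau_0$. For small $\tau_0$ this exceeds
$J(x,u)$. Thus no admissible pair is optimal.
\end{exa}

\begin{rem}
In view of~\eqref{weak}, Theorem~\ref{t1} becomes false if the factor
$\ell(t)+|z|$ in the first inequality of~\eqref{c3} is raised to any power
greater than one.
\end{rem}

\begin{rem}
The hypotheses of Theorem~\ref{t1} are sufficient conditions.
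Theorem~\ref{t2} and Example~\ref{ex2} establish their sharpness for classes
of problems, not their necessity for an individual problem. Nor do we claim
that Theorem~\ref{t1} contains the results of \cite{As15,As16,AP,Bar}, which
rest on assumptions of other kinds.
\end{rem}

\end{document}
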